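# A Sharp de Finetti Theorem for Semigroup Kernels on Finite Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

A semigroup kernel compares two lists of components through their merger alone. Bounded positive definite (p.d.) kernels of this kind are mixtures of product kernels if they are defined for lists of every length, but not necessarily if they are defined for a single length $n$. We determine the order of the defect when there are $d\ge4$ possible components. The $k$-point marginal of a unit-trace semigroup kernel lies within trace distance $Cd^{26}k^2/n^4$ of a mixture, and the order $k^2/n^4$ is attained for all $2\le k\le n$. The same bound holds for reflection positive exchangeable laws, and is sharp in $k$ and $n$ for $d\ge5$. We also find that the worst-case rate of the sum-of-squares hierarchy on the sphere of $\mathbb R^d$, for fixed $d\ge4$ and fixed degree at least four, is $n^{-4}$. The previously known bound was $n^{-2}$. The main tool is a Fefferman–Phong decomposition whose constants are polynomial in the dimension.

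## 1 Introduction

Consider objects, such as images or documents, each described by an unordered list of $n$ components taken from a set of size $d$. Cuturi and Vert [1] proposed to compare two such lists by p.d. kernels that depend only on their merger. Using harmonic analysis on semigroups [2], they represented the bounded kernels of this type as mixtures of kernels that factor over the components. This representation needs a kernel defined on a whole semigroup, hence on arbitrarily long lists, whereas applications involve lists of bounded length. For a single length it is false, because nonnegative polynomials need not be sums of squares [3].

The probabilistic form of the question is the finite de Finetti problem. Any $k$ coordinates of an exchangeable sequence of length $n$ are within $O(dk/n)$ of a mixture of i.i.d. sequences, and the order $k/n$ cannot be improved [4]. For two letters, positivity of two Hankel matrices removes the error entirely [5]. For kernels, with $d$ and $k$ fixed, work on polynomial optimization and entanglement gives errors $O(1/n)$ [6, 7] and $O(1/n^2)$ [8, 9]; see [10] for the simplex. Faster rates are known for individual polynomials with nondegenerate minima, for instance on the torus [11]. To our knowledge, $n^{-2}$ is the best general rate so far.

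We show that for fixed $d\ge4$ the true order is $k^2/n^4$, throughout the range $2\le k\le n$. Taking $k=n$, the kernel itself is within $O(n^{-2})$ of a mixture, so the representation of [1] holds approximately at a single length. Our constant is polynomial in $d$, but we do not determine its optimal growth. The bound is useful only when $n$ exceeds a power of $d$, and for shorter lists the bound of [9] can be better.

We first translate kernels into functionals on polynomials (Section 2). Section 3 states the representation theorem and draws its consequences for exchangeable laws and sums of squares. The upper bounds rest on a decomposition of nonnegative functions into squares, which refines that of Fefferman and Phong [12] and is proved in Section 4. Section 5 gives the matching lower bounds.

## 2 Semigroup kernels and polynomials on the sphere

Let $\mathcal X$ have $d\ge3$ elements, and write $x\cdot y$ for the concatenation of two lists. A *semigroup kernel of length $n$* is a real p.d. kernel on $\mathcal X^n$, that is, a positive semidefinite matrix, of the form $K(x,y)=\varphi(x\cdot y)$ with $\varphi$ symmetric in its $2n$ arguments. We always normalize by $\operatorname{tr}K=1$. Its $k$-point marginal is
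$$K_k(x,y)=\sum_{w\in\mathcal X^{n-k}}K(x\cdot w,\,y\cdot w),\qquad x,y\in\mathcal X^k,$$
so that $K_n=K$.

Let $S$ be the unit sphere of $\mathbb R^{\mathcal X}$, with its uniform probability measure, and put $u^x=u_{x_1}\cdots u_{x_k}$. We denote by $\mathcal M_k$ the set of *mixtures*
$$M(x,y)=\int_S u^xu^y\,d\nu(u),$$
where $\nu$ is a probability measure. The functions $x\mapsto u^x$ play the role of the exponentials in [1], except that on lists they may change sign. The letters $C,c$ denote positive absolute constants, which may vary from line to line unless they are numbered.

Polynomials are viewed as functions on $S$. A *pseudo-expectation of order $n$* is a linear functional $L$ on polynomials of degree at most $2n$, with $L(1)=1$ and $L(q^2)\ge0$ whenever $\deg q\le n$. It defines a semigroup kernel $K(x,y)=L(u^xu^y)$, whose marginals are given by the same formula.

Every semigroup kernel arises this way. Indeed, $\varphi$ defines $L$ on forms of degree $2n$, which on $S$ are all the even polynomials of degree at most $2n$. Set $L=0$ on odd polynomials. It suffices to check positivity for $q$ of a single parity. Such a $q$ is a form of degree $n$ or $n-1$, and in the second case $q^2=\sum_i(u_iq)^2$.

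The cone $\Sigma_n$ of sums of squares of polynomials of degree at most $n$ is closed, since the trace of a Gram matrix of $f$ in an orthonormal basis is $\int f$. By separation,
$$f\in\Sigma_n\iff L(f)\ge0\ \text{ for every pseudo-expectation of order }n.\tag{1}$$
A separating functional can be normalized after adding a small multiple of the integral.

We use the smoothing operator of [8, 9]. For every $s\ge1$ there is a polynomial $q_s$ of degree at most $s$ such that
$$T_sf(u)=\int_S q_s(\langle u,v\rangle)^2f(v)\,dv$$
is a Markov operator whose step angle $\vartheta$, between $u$ and $v$, satisfies
$$\mathbb E\,\vartheta^2\le Cd^2/s^2.\tag{2}$$
To see this, recall that the orthonormal Gegenbauer polynomials obey $tp_j=a_{j+1}p_{j+1}+a_jp_{j-1}$, with
$$4a_j^2=\frac{4j(j+d-3)}{(2j+d-2)(2j+d-4)}\ge1-\frac{d^2}{4j^2}.$$
Let $s_0=\lfloor s/2\rfloor$, and take for $q_s$ the normalization of $\sum_{s_0<j\le s}\sin\frac{\pi(j-s_0)}{s-s_0+1}\,p_j$. The recurrence gives $\mathbb E\cos\vartheta\ge(1-d^2/s^2)\cos\frac{\pi}{s-s_0+1}$, hence (2).

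**Proposition 1.** *There is an absolute constant $c_1\in(0,1/2]$ such that every pseudo-expectation $L$ of order $n$ satisfies:*

*(a) $|L(h)|\le2\|h\|_\infty$ if $\deg h\le4c_1n/d$;*

*(b) $|L(Y)|\le(j+1)^d\|Y\|_2$ if $Y$ is a spherical harmonic of even degree $j\le2n$.*

By part (a), a polynomial of moderate degree need only be uniformly close to a sum of squares of moderate degree for $L$ to be almost nonnegative on it. The much cruder part (b) will handle the highest frequencies.

*Proof of Proposition 1.* (a) The operator $T_n$ commutes with rotations, so it preserves the polynomials of degree at most $\ell$. On this space, Bernstein's inequality along great circles and (2) give
$$\|T_nh-h\|_\infty\le\tfrac12\ell^2\,\mathbb E\vartheta^2\,\|h\|_\infty\le\tfrac12\|h\|_\infty,$$
provided $\ell\le4c_1n/d$ with $c_1$ small. Thus $h=T_n\tilde h$ with $\|\tilde h\|_\infty\le2\|h\|_\infty$. Then $L(h)$ is the integral of $\tilde h$ against $v\mapsto L(q_n(\langle\cdot,v\rangle)^2)$, which is a probability density.

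(b) Extend $L$ to complex polynomials and let $Y_0=(u_1+\mathrm iu_2)^j$. This is the square of a polynomial of degree $j/2$, and $|u|^j-(u_1^2+u_2^2)^{j/2}\in\Sigma_n$. Hence
$$|L(Y_0)|\le L\big((u_1^2+u_2^2)^{j/2}\big)\le1.$$
The same holds for every rotation of $Y_0$. The space $\mathcal H_j$ of harmonics of degree $j$ is irreducible, so Schur's orthogonality relations give $\|L|_{\mathcal H_j}\|^2\,\|Y_0\|_2^2\le\dim\mathcal H_j\le(j+1)^d$. Finally, $\|Y_0\|_2^2=j!\,\Gamma(d/2)/\Gamma(j+d/2)\ge(j+1)^{-d}$. $\square$

## 3 Integral representations for lists of fixed length

We now state the main result. For kernels, $\|\cdot\|_1$ is the trace norm.

**Theorem 1.** *Let $d\ge3$ and $1\le k\le n$. Every unit-trace semigroup kernel $K$ of length $n$ satisfies*
$$\min_{M\in\mathcal M_k}\|K_k-M\|_1\le Cd^{26}\,\frac{k^2}{n^4}.$$
*If $d\ge4$ and $k\ge2$, there is such a kernel for which the minimum is at least $ck^2/n^4$.*

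The arguments of [8, 9] produce squares by applying a positive operator such as $T_n$ to a nonnegative function, and such operators have a second-order bias. We decompose the function into squares first and then smooth their roots, as is done in [11] under nondegeneracy assumptions. The smoothing no longer has to be positive. The following estimate, proved in Section 4, requires no assumption on the zeros.

**Proposition 2.** *Let $F\ge0$ be smooth on $S$, and let $\Lambda\ge1$. Suppose that for $0\le i\le6$ the $i$-th derivative of $F$ along every unit-speed great circle is bounded by $\Lambda^i$. Then for every $s\ge1$ there is $\sigma\in\Sigma_{2s}$ with $\|F-\sigma\|_\infty\le Cd^{22}\Lambda^4/s^4$.*

*Proof of the upper bound in Theorem 1.* The distance never exceeds $2$, so we may assume $n\ge d^6/c_1$. Let $s=\lfloor c_1n/d\rfloor$ and $\ell=4s$, and let $L$ represent $K$. For a symmetric matrix $H$ indexed by $\mathcal X^k$, put $f_H(u)=\langle u^{\otimes k},Hu^{\otimes k}\rangle$. By the minimax theorem,
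$$\min_{M\in\mathcal M_k}\|K_k-M\|_1=\max_{\|H\|\le1}\Big(\min_Sf_H-L(f_H)\Big).$$
Fix such an $H$ and let $F=f_H-\min_Sf_H$.

A great circle can be written $u(a)=(e^{\mathrm ia}\zeta+e^{-\mathrm ia}\bar\zeta)/\sqrt2$ with $\zeta,\bar\zeta$ orthonormal. The squared norm of the $i$-th derivative of $u(a)^{\otimes k}$ is therefore $\mathbb E(\varepsilon_1+\dots+\varepsilon_k)^{2i}$, where the $\varepsilon_j$ are independent random signs. This is at most $Ck^i$ for $i\le6$. Proposition 2 thus applies to $F/C$ with $\Lambda=\sqrt k$, and gives $\sigma\in\Sigma_{2s}$ with
$$\|F-\sigma\|_\infty\le Cd^{26}k^2/n^4.$$

Let $W$ be the sum of the harmonic components of $F$ of degree greater than $\ell$. They all have even degree at most $2k$. The monomial $t^{2k}$ is the expectation of the Chebyshev polynomial of degree $|\varepsilon_1+\dots+\varepsilon_{2k}|$. By Hoeffding's inequality, it is within $2e^{-\ell^2/4k}$ of a polynomial of degree $\ell$ on $[-1,1]$ (see [13]). Since $W$ is orthogonal to polynomials of degree at most $\ell$,
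$$\Big\|\int W(u)\,u^{\otimes2k}du\Big\|^2=\iint W(u)W(v)\langle u,v\rangle^{2k}\,du\,dv\le2e^{-\ell^2/4k}\|W\|_2^2.$$
The compression of $H$ to symmetric tensors has Hilbert–Schmidt norm at most $(k+1)^{d/2}$. From $\|W\|_2^2=\int Wf_H$ we get $\|W\|_2\le\sqrt2\,(k+1)^{d/2}e^{-\ell^2/8k}$. Proposition 1(b), applied both to $L$ and to point evaluations, yields
$$\max\big(|L(W)|,\|W\|_\infty\big)\le(2n+1)^{2d}e^{-\ell^2/8n}\le Cn^{-4}.$$
The last step uses $\ell\ge cn/d$ and $d\le n^{1/6}$.

The polynomial $F-W-\sigma$ has degree at most $\ell$, and $L(\sigma)\ge0$. By Proposition 1(a),
$$L(F)\ge L(W)-2\|F-W-\sigma\|_\infty\ge-Cd^{26}k^2/n^4.\qquad\square$$

As a first application, call an exchangeable law $P$ on $\mathcal X^n$ *reflection positive* if the kernel $(x,y)\mapsto P(x\cdot w\cdot y)$ is p.d. on $\mathcal X^j$ for all $j\le n/2$ and $w\in\mathcal X^{n-2j}$. Mixtures of i.i.d. laws have this property. It turns out to improve the order $k/n$ of [4] considerably.

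**Theorem 2.** *Let $d\ge3$ and $1\le k\le n$. The $k$-point marginal of a reflection positive exchangeable law on $\mathcal X^n$ is within $\ell^1$ distance $Cd^{26}k^2/n^4$ of a mixture of i.i.d. laws. If $d\ge5$ and $k\ge2$, there is such a law for which the distance is at least $ck^2/n^4$.*

*Proof of the upper bound.* Set $\varphi(z)=P(x)$ if $z\in\mathcal X^{2n}$ is a rearrangement of $x\cdot x$, and $\varphi(z)=0$ otherwise. Then $K(x,y)=\varphi(x\cdot y)$ vanishes unless $x$ and $y$ have the same set $w$ of letters of odd multiplicity. In that case, up to order, $x=w\cdot x'\cdot x'$ and $y=w\cdot y'\cdot y'$, and $K(x,y)=P(x'\cdot w\cdot y')$. So $K$ is block diagonal with p.d. blocks, and has trace one.

The diagonal of $K_k$ is the marginal of $P$, and the diagonal of an element of $\mathcal M_k$ is a mixture of i.i.d. laws. The trace norm dominates the $\ell^1$ norm of the diagonal, so Theorem 1 applies. $\square$

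The second application is the convergence rate of the sum-of-squares hierarchy.

**Corollary 1.** *Let $d\ge3$, and let $f$ be a polynomial of degree $\ell\ge1$ with $0\le f\le1$ on $S$. For $n\ge Cd\ell$,*
$$f+Cd^{26}(\ell/n)^4\in\Sigma_n.$$
*For $d\ge4$ the order $n^{-4}$ is optimal over quartic polynomials, and for $d\ge5$ it is attained by a single quartic.*

*Proof of the upper bound.* By Bernstein's inequality, Proposition 2 applies with $\Lambda=\ell$ and $s=\lfloor c_1n/d\rfloor$. For every $L$ of order $n$, Proposition 1(a) gives $L(f)\ge L(f-\sigma)\ge-2\|f-\sigma\|_\infty$. Now use (1). $\square$

## 4 A decomposition into squares with polynomial constants

Write $|\nabla^if(x)|=\sup_{|v|\le1}|\partial_v^if(x)|$. For $i\le6$, polarization bounds mixed derivatives in unit directions by an absolute multiple of this quantity.

**Theorem 3.** *Let $f\ge0$ be smooth on $\mathbb R^m$, with $|\nabla^if|\le1$ for $0\le i\le6$. There are countably many $C^4$ functions $g_\omega$ and scales $0<r_\omega\le3$ such that $f=\sum_\omega g_\omega^2$ and, for all $x$, $|v|\le1$ and $0\le i\le4$,*
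$$N_i(x,v):=\Big(\sum_\omega r_\omega^{2i-4}\,|\partial_v^ig_\omega(x)|^2\Big)^{1/2}\le Cm^{4i+1}.$$

The general scheme is that of Fefferman and Phong [12]; see also [14]. On a small ball, either $f$ has a smooth square root, or minimizing over one variable splits off a square. In its usual form this induction loses a factor at each of its $m$ steps. We replace nonnegativity by a pointwise condition on Taylor polynomials, which survives a step with a loss of only $1+1/m$. We also arrange the cutoffs so that their costs add.

*Proof.* **Step 1: admissible functions.** Let $f\ge0$ be smooth on an open convex set $U\subset\mathbb R^p$. Put
$$\lambda(x)=\sup_{|v|\le1}\partial_v^2f(x)\ge0,\qquad r(x)=\max\big(f(x)^{1/4},\lambda(x)^{1/2}\big).$$
For $M\le3$ and $A\ge1$, call $f$ *$(M,A)$-admissible* if, at every point of $U$,
$$\sum_{i=0}^3\frac{\partial_v^if}{i!}+M|v|^4\ge0\quad\text{for all }v\in\mathbb R^p,\tag{3}$$
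$$r^{i-4}|\nabla^if|\le A^{i-3}\quad\text{for }i=4,5,6.\tag{4}$$
Condition (3) implies
$$|\nabla^if|\le Cr^{4-i}\quad(0\le i\le3),\qquad|\nabla f|\le Cr\sqrt f.\tag{5}$$
Indeed, take $\rho>r$ and a unit vector $e$, put $v=t\rho e$ in (3), and divide by $\rho^4$. This gives a nonnegative quartic in $t$ whose even coefficients are at most $1$, $1/2$ and $3$. Its even part dominates the absolute value of its odd part, so evaluation at $t=1,2$ bounds all its coefficients. Let $\rho\downarrow r$. For the last inequality in (5), take $|v|=\sqrt f/r\le r$ in (3); where $f=0$ the gradient vanishes.

The function $r^4=\max(f,\lambda^2)$ is locally Lipschitz. By (5), its derivative along a segment is at most $Cr^3$ in absolute value almost everywhere. Hence $r$ is $C$-Lipschitz on $U$.

**Step 2: the induction.** Put $\kappa=1+1/m$ and $\theta=c_2/m^2$, and define
$$A_0=1,\quad A_{j+1}=\kappa A_j+C_0,\qquad\mu_0=0,\quad\mu_{j+1}=\kappa\mu_j+(C_1+3)\theta.$$
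The absolute constants $C_0$ and $C_1\ge2$ come from Step 3. They do not depend on $c_2$, which is chosen afterwards and sufficiently small. For $j\le m$ we then have $A_j\le Cm$ and $\mu_j\le3(C_1+3)m\theta\le\sqrt\theta$.

We prove the following claim for $p=0,\dots,m$, with $D=C_3m/\theta$ and absolute constants $C_2,C_3\ge1$.

*Let $f$ be $(\kappa^{m-p},A_{m-p})$-admissible on $U\subset\mathbb R^p$, with $r\le R$. Let $E\subset U$ be open, with $B(x,\mu_pR)\subset U$ for all $x\in E$. Then $f=\sum g_\omega^2$ on $E$, with $g_\omega\in C^4(E)$, $0<r_\omega\le\kappa^pR$, and*
$$N_i\le C_2(p+1)(pD)^i,\qquad0\le i\le4.\tag{6}$$

Here $0^0=1$. The theorem is the case $p=m$, $U=E=\mathbb R^m$, $R=1$, in which (3) follows from Taylor's formula. When $p=0$, $f$ is a number, and if it is nonzero we take $g=\sqrt f$ with scale $f^{1/4}$. Assume from now on that $p\ge1$ and that the claim holds for $p-1$.

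**Step 3: splitting off one square.** Let $z\in E$ with $\rho=r(z)>0$, and let $B=B(z,\theta\rho)$. Since $r$ is Lipschitz and $\mu_p\le\sqrt{c_2}/m$,
$$\rho/2\le r\le\kappa\rho\quad\text{on }B(z,\mu_p\rho).\tag{7}$$
We construct a function $g$ on $B$ with
$$|\nabla^ig|\le C\rho^2(\theta\rho)^{-i},\qquad0\le i\le4,\tag{8}$$
such that $f-g^2$ is either zero or a function of $p-1$ variables to which the claim applies.

Suppose first that $f\ge\theta^2\rho^4$ on $B$. Then (4), (5) and $A_{m-p}\le C/\theta$ give $|\nabla^if|\le Cf\,(\theta\rho)^{-i}$ for $i\le4$. So $g=\sqrt f$ satisfies (8).

Otherwise choose $z^*\in B$ with $f(z^*)<\theta^2\rho^4$. By (7), $\lambda(z^*)\ge\rho^2/4$. Let $e$ be a unit eigenvector of the Hessian at $z^*$ for this eigenvalue. Use orthonormal coordinates $(t,x')$ centered at $z^*$, with $t$ along $e$. The cylinder
$$\Omega=\{|t|<C_1\theta\rho\}\times U',\qquad U'=\{|x'|<(2\theta+\kappa\mu_{p-1})\rho\},$$
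contains $B$ and is contained in $B(z,\mu_p\rho)$. For unit $v\perp e$ we have $\partial_e\partial_vf(z^*)=0$. Thus (5) gives, on $\Omega$,
$$\partial_e^2f\ge\rho^2/5,\qquad|\partial_e\partial_vf|\le C\sqrt\theta\,\rho^2,\qquad|\partial_ef(0,x')|\le C\theta\rho^3.$$
Fix $C_1$ larger than five times the last constant. Then $\partial_ef(\cdot,x')$ has a unique zero $\tau(x')$ in the cylinder. The function $\tau$ is smooth, and $|\nabla\tau|\le C\sqrt\theta$. Define
$$\hat f(x')=f(\tau(x'),x').$$

We check that $\hat f$ is $(\kappa M,\kappa A+C_0)$-admissible on $U'$, where $(M,A)$ are the parameters of $f$. Fix $x'$ and a unit vector $v$. Consider the curve $y(a)=(\tau(x'+av),x'+av)$, and let $w=y'(0)$. For $c_2$ small, $|w|^6\le\kappa$. For $l\ge2$ the derivative $y^{(l)}$ is parallel to $e$. The identity $\partial_ef(y(a))=0$ and its first derivative give, at $y(0)$,
$$\nabla f[e]=0,\qquad\nabla^2f[e,w]=0.\tag{9}$$
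It follows that $\partial_v^i\hat f=\partial_w^if$ for $i\le3$. Hence (3) holds for $\hat f$ with constant $\kappa M$. By (9) we also have $\partial_w^2f\le\partial_{(0,v)}^2f$. So the scale function of $\hat f$ satisfies
$$\hat r(x')\le r(y(0))\le\kappa\rho.\tag{10}$$

For the higher derivatives, write $r=r(y(0))$. We claim that
$$|y^{(l)}(0)|\le CA^{l-2}r^{1-l},\qquad2\le l\le5.\tag{11}$$
Differentiate $\partial_ef(y(a))=0$ exactly $l$ times. This expresses $\nabla^2f[e,y^{(l)}]$ through terms $\nabla^{b+1}f[e,y^{(l_1)},\dots,y^{(l_b)}]$, with $b\ge2$ and $\sum l_j=l$. By (4), (5) and induction on $l$, each is at most
$$CA^{b-2}r^{3-b}\cdot A^{l-b}r^{b-l}=CA^{l-2}r^{3-l}.$$
Dividing by $\partial_e^2f\ge r^2/20$ proves (11).

For $4\le i\le6$, the chain rule writes $\partial_v^i\hat f$ as $\partial_w^if$ plus a bounded number of terms $\nabla^bf[y^{(l_1)},\dots,y^{(l_b)}]$, with $b<i$ and $\sum l_j=i$. There are three cases.

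- If $b=1$, or if $b=2$ and some $l_j=1$, the term vanishes by (9).
- If $b=2$ and both $l_j\ge2$, it is at most $CA^{i-4}r^{4-i}$, by (5) and (11).
- If $3\le b<i$, some $l_j$ is at least $2$. The term is then at most $CA^{b-3}r^{4-b}\cdot A^{i-b-1}r^{b-i}=CA^{i-4}r^{4-i}$.

With (10), we obtain for an absolute $C_0$ that
$$\hat r^{\,i-4}|\nabla^i\hat f|\le\kappa A^{i-3}+C_0A^{i-4}\le(\kappa A+C_0)^{i-3}.$$
This proves admissibility. The claim for $p-1$ therefore applies to $\hat f$, with $R'=\kappa\rho$ and $E'=\{|x'|<2\theta\rho\}$. The set $E'$ contains the projection of $B$.

Finally, Taylor's formula gives $f=g^2+\hat f(x')$ on $\Omega$, where
$$g=(t-\tau)\sqrt\beta,\qquad\beta=\int_0^1(1-a)\,\partial_e^2f\big(\tau+a(t-\tau),x'\big)\,da\ge\rho^2/10.$$
By (4), (5) and (11), $|\nabla^i\beta|\le CA^i\rho^{2-i}$ and $|\nabla^i(t-\tau)|\le CA^i\rho^{1-i}$ for $i\le4$. Since $A\le C/\theta$, this gives (8).

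**Step 4: the cutoffs.** Let $E_+=E\cap\{r>0\}$. Choose a maximal family of points $z_a\in E_+$ such that the balls $B(z_a,\theta\rho_a/16)$ are disjoint, where $\rho_a=r(z_a)$. This family is countable. By maximality and the Lipschitz bound on $r$, the balls $B(z_a,\theta\rho_a/4)$ cover $E_+$. By (7) and a comparison of volumes, each point lies in at most $C^m$ of the balls $B_a=B(z_a,\theta\rho_a)$.

To offset this exponential overlap we use high powers, as in [15]. With $q=m+5$, set
$$\phi_a(x)=\Big(1-\frac{4|x-z_a|^2}{\theta^2\rho_a^2}\Big)_+^q,\qquad Z=\sum_a\phi_a^2,\qquad\chi_a=\phi_a/\sqrt Z.$$
The sum is locally finite on $E_+$, where $Z\ge(3/4)^{2q}$. The support of $\phi_a$ is compact in $B_a$, on which $r>0$. Thus $\chi_a$ extends by zero to a $C^4$ function on $E$.

For $1\le i\le4$ and $|v|\le1$ we have $|\partial_v^i\phi_a|\le(Cq/\theta\rho_a)^i\phi_a^{1-i/q}$. Hölder's inequality gives
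$$\sum_a\phi_a^{2(1-i/q)}\le(C^m/Z)^{i/q}Z\le CZ.$$
Consequently $\sum_a|\partial_v^i\phi_a|^2\le C(q/\theta r)^{2i}Z$, and so $|\partial_v^iZ|\le C(q/\theta r)^iZ$. Differentiating the quotient, we obtain on $E_+$
$$\sum_a\chi_a^2=1,\qquad\Big(\sum_a\rho_a^{2i}|\partial_v^i\chi_a|^2\Big)^{1/2}\le(Cm/\theta)^i\quad(1\le i\le4).\tag{12}$$

**Step 5: assembling.** By Step 3 and the induction hypothesis, $f=g_a^2+\sum_\omega g_{a\omega}^2$ on $B_a$. The second sum may be empty. Its terms are functions of the corresponding $x'$, satisfy (6) for $p-1$, and have scales $r_{a\omega}\le\kappa^p\rho_a\le3\rho_a$.

Take the functions $\chi_ag_a$ with scales $\rho_a$, together with the functions $\chi_ag_{a\omega}$ with scales $r_{a\omega}$. Their squares sum to $f$ on $E$. This includes the points where $r=0$, since $f$ is zero there and each of these functions vanishes nearby.

By (8) and (12), the first group contributes at most $C_2D^i$ to $N_i$, if $C_2$ and $C_3$ are large enough. For the second group, use the Leibniz rule and Minkowski's inequality, summing first over $\omega$ and then over $a$. Its contribution is at most
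$$\sum_{l=0}^i\binom il D^l\cdot C_2\,p\,\big((p-1)D\big)^{i-l}=C_2\,p\,(pD)^i.$$
No factor is lost in the term $l=0$, because $\sum\chi_a^2=1$. Adding the two contributions proves (6). $\square$

We can now supply the approximation used in Section 3.

*Proof of Proposition 2.* Extend $F$ to $\mathbb R^d$ as $\psi(|x|)F(x/|x|)$, where $\psi\ge0$ is a fixed smooth function supported in $(1/2,2)$ with $\psi(1)=1$. Every line lies in a plane through the origin. Polar coordinates in that plane show that the extension satisfies $|\nabla^iF|\le C\Lambda^i$ for $i\le6$.

After rescaling, Theorem 3 gives $F=\sum g_\omega^2$. Since $r_\omega\le3$, for $i\le4$ and $|v|\le1$,
$$\Big(\sum r_\omega^{-4}g_\omega^2\Big)^{1/2}\le Cd,\qquad\Big(\sum r_\omega^4|\partial_v^ig_\omega|^2\Big)^{1/2}\le Cd^{17}\Lambda^4.\tag{13}$$

Let $V=2T_s-T_s^2$, so that $I-V=(I-T_s)^2$. The operator $V$ maps continuous functions to polynomials of degree at most $2s$. Its norm for the supremum norm is at most $3$, also on functions with values in a Euclidean space. For such a function $G$, of class $C^4$ on $\mathbb R^d$, we claim that
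$$\sup_S|G-VG|\le C(d/s)^4\max_{1\le i\le4}\ \sup_{x,\,|v|\le1}|\partial_v^iG(x)|.\tag{14}$$

Fix $u\in S$. Let $J,J'$ be independent copies of $\xi u^\top-u\xi^\top$, where $\xi$ is a uniform unit vector orthogonal to $u$. The function $\Phi(a,b)=\mathbb E\,G(e^{aJ}e^{bJ'}u)$ is even in each variable. For independent step angles $\vartheta,\vartheta'$,
$$(I-T_s)^2G(u)=\mathbb E\big[\Phi(\vartheta,\vartheta')-\Phi(\vartheta,0)-\Phi(0,\vartheta')+\Phi(0,0)\big].$$
The norm of the right side is at most $\frac14(\mathbb E\vartheta^2)^2\sup|\partial_a^2\partial_b^2\Phi|$. All partial derivatives of $e^{aJ}e^{bJ'}u$ have norm at most one. The chain rule and (2) now give (14).

Apply (14) to finite subfamilies of $(r_\omega^2g_\omega)$, and the norm bound on $V$ to finite subfamilies of $(r_\omega^{-2}g_\omega)$. By Cauchy–Schwarz and (13), on $S$,
$$\sum_\omega\big|g_\omega^2-(Vg_\omega)^2\big|\le\Big(\sum r_\omega^4(g_\omega-Vg_\omega)^2\Big)^{1/2}\Big(\sum r_\omega^{-4}(g_\omega+Vg_\omega)^2\Big)^{1/2}\le\frac{Cd^{22}\Lambda^4}{s^4}.$$
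The series $\sigma=\sum(Vg_\omega)^2$ thus converges pointwise within a finite-dimensional space. Its sum lies in the closed cone $\Sigma_{2s}$ and satisfies the stated bound. $\square$

## 5 Kernels that attain the rate

It remains to prove the three lower bounds of Section 3. We rescale a nonnegative quartic that is not a sum of squares, a device used for smooth functions in [16]. Two classical examples are the Choi–Lam form [17] and the Horn form [18, 19]:
$$u_0^4+u_1^2u_2^2+u_2^2u_3^2+u_3^2u_1^2-4u_0u_1u_2u_3,\qquad\Big(\sum_{i\in\mathbb Z/5}u_i^2\Big)^2-4\sum_{i\in\mathbb Z/5}u_i^2u_{i+1}^2.$$

**Proposition 3.** *Let $Q(u_0,\dots,u_p)$ be either of these forms. There are absolute constants $\eta,\gamma\in(0,1]$ such that, for $2\le k\le n$ and $\delta=\eta/n$, the nonnegative form*
$$f(u)=u_0^{2k-4}\,Q(\delta u_0,u_1,\dots,u_p)$$
*satisfies $f+\gamma\delta^4\notin\Sigma_n$ on the sphere of $\mathbb R^d$, for every $d\ge p+1$.*

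*Proof.* By restriction we may take $d=p+1$. Suppose that $f+\gamma\delta^4=|G|^2$ on $S$, where $G$ is a vector of polynomials of degree at most $n$. Use the spherical coordinates
$$u_0(a)=\prod_j\cos a_j,\qquad u_i(a)=\sin a_i\prod_{j<i}\cos a_j,\qquad a\in\mathbb R^p.$$
The function $\tilde G(a)=n^2G(u(a/n))$ has its frequencies in $[-1,1]^p$. It also satisfies $|\tilde G(a)|\le C(1+|a|^2)$, because $|u_i(a)|\le|a_i|$ for $i\ge1$. It equals its convolution with a fixed Schwartz function whose Fourier transform is one on $[-1,1]^p$. Its third derivatives on the unit ball are therefore bounded by an absolute constant.

By Taylor's formula, $\eta^{-2}\tilde G(\eta y)$ is within $C\eta$ of a vector of quadratic polynomials for $|y|\le1$. On the same ball,
$$|\eta^{-2}\tilde G(\eta y)|^2=\delta^{-4}f(u(\delta y))+\gamma=Q(1,y)+\gamma+O(k\delta^2),$$
and $k\delta^2\le\eta^2$. So $Q(1,\cdot)$ is within $C\eta+\gamma$ of a sum of squares of quadratic polynomials, uniformly on the ball. Such sums form a closed cone that does not contain $Q(1,\cdot)$. This is a contradiction for small $\eta$ and $\gamma$. $\square$

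*Proof of the lower bounds.* By (1) and Proposition 3, some pseudo-expectation of order $n$ has $L(f)<-\gamma\eta^4/n^4$. Let $K$ be its kernel.

For Theorem 1, use the Choi–Lam form. Then $f$ is a fixed linear combination of products of two expressions $\delta^{2-j}u^x$, where $x\in\mathcal X^k$ has exactly $j\le2$ letters different from $0$. Such a list has $N_x\ge\binom kj\ge ck^j$ distinct rearrangements. Averaging the corresponding basis vectors gives a vector $b_x$ with $u^x=\langle b_x,u^{\otimes k}\rangle$ and $|b_x|^2=1/N_x$. Since $\delta\le k^{-1/2}$, we have $\delta^{2-j}|b_x|\le C/k$. Hence $f=f_H$ for a symmetric $H$ with $\|H\|\le C/k^2$. Every $M\in\mathcal M_k$ has $\operatorname{tr}(HM)\ge0$, so
$$\|K_k-M\|_1\ge\frac{\operatorname{tr}H(M-K_k)}{\|H\|}\ge\frac{-L(f)}{\|H\|}\ge c\,\frac{k^2}{n^4}.$$

For Theorem 2, use the Horn form and set $P(x)=L((u^x)^2)$ for $x\in\mathcal X^n$. This is an exchangeable law. It is reflection positive, because
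$$\sum_{x,y}\alpha_x\alpha_yP(x\cdot w\cdot y)=L\Big(\big(u^w\textstyle\sum_x\alpha_x(u^x)^2\big)^2\Big)\ge0.$$
Now $f$ is a fixed linear combination of the squares $(\delta^{2-j}u^x)^2$. Each $(u^x)^2$ is represented by the diagonal matrix with entries $1/N_x$ on the rearrangements of $x$. So $H$ can be taken diagonal, again with $\|H\|\le C/k^2$. The same inequality then bounds from below the $\ell^1$ distance between the marginal of $P$ and any mixture of i.i.d. laws.

For Corollary 1 with $d\ge4$, take $k=2$ and the Choi–Lam form in Proposition 3. These quartics are uniformly bounded on $S$. For $d\ge5$, take instead the fixed quartic $f=Q(u_1,u_2,u_3,u_4)$, with $Q$ the Choi–Lam form. The proof of Proposition 3 applies with $p=4$ and with $Q(y)$ in place of $Q(1,y)$. It shows that $f+cn^{-4}\notin\Sigma_n$ for every $n\ge2$. $\square$
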